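\documentclass[11pt]{report}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\T}{\widetilde{\theta}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem*{dfn}{Definition}

\title{The Converse of PAC-Bayesian Localization:\\
Every Relative Oracle Inequality Comes from a Prior}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\chapter*{Preface}

A PAC-Bayesian theorem starts from a prior distribution and ends with a risk bound. We prove that in transductive binary classification one can always go back. Take any countable collection of estimators satisfying relative oracle inequalities, the kind of bound from which fast rates under margin assumptions are derived. Each estimator may be tuned to its own model and its own margin parameter. We build a single prior distribution whose localized bounds reproduce all these inequalities, for every comparison rule, up to universal constants and a term of the size of the usual confidence term. No logarithmic factor is lost and no complexity assumption is made. The complexity of a rule turns out to be the area under the curve giving the error rate of the Gibbs prior as it is cooled. All the bounds are met by one Gibbs posterior distribution, localized in many steps, which has no parameter to tune. Adaptation to the margin and exponential deviations are therefore free in every model. We also show that regret against arbitrary labels is equivalent to the integral, over the noise level, of the error made under purely random label noise.

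\chapter*{Introduction}

Catoni \cite{Catoni} developed the PAC-Bayesian approach of McAllester \cite{McAllester} into a theory of local and relative bounds. In this theory complexity is read from the way the error rate of a Gibbs prior decreases with its temperature. When the prior behaves parametrically, he obtained estimators adapting to the margin assumption of Mammen and Tsybakov \cite{MT,Tsybakov}, up to factors in $\log\log N$. This leaves open a basic question: how much is lost by requiring that a bound come from a prior in the first place? We answer it in the transductive setting of \cite[Chapter 3]{Catoni}, where the prior may depend on the unlabelled patterns.

Let $I=\{1,\dots,N\}\times\{0,1\}$, and let $(x_a,y_a)_{a\in I}$ be an arbitrary array of patterns and labels, with $y_a\in\{-1,+1\}$. Independent fair bits $\sigma_1,\dots,\sigma_N$, with distribution $\PP$, split it into a training sample, indexed by the $(i,\sigma_i)$, and a shadow sample, indexed by the $(i,1-\sigma_i)$. The statistician sees all the patterns, the split and the training labels. Any partially exchangeable distribution of two samples of size $N$, in the sense of \cite{Catoni}, is a mixture of such experiments.

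The patterns being fixed, we identify a classification rule with an element of $\Theta=\{-1,+1\}^I$. Priors, bounds and estimators may all depend on the array of patterns. We write $r_1(\theta)$ and $r_2(\theta)$ for the error rates of $\theta$ on the training and shadow samples, and $D_1(\theta,\theta')$ and $D_2(\theta,\theta')$ for the rates of disagreement of two rules on these samples. Thus $D=(D_1+D_2)/2$ is the normalized Hamming distance, which does not depend on $\sigma$. We put $D_\theta=D(\cdot,\theta)$ and write $\rho(g)$ for $\int g\,d\rho$. An \emph{estimator} is any probability measure $\rho$ on $\Theta$ depending on what is observed.

\begin{dfn}
A function $b:\Theta\to[0,+\infty]$ is \emph{attainable at level} $h\ge0$ if some estimator $\rho$ satisfies, for all labels $y$ and all $\theta\in\Theta$, the \emph{relative oracle inequality}
\[
\PP\bigl[\rho(r_2)-r_2(\theta)\bigr]\le h\,\PP\bigl\{\rho[D_2(\cdot,\theta)]\bigr\}+b(\theta).
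\]
\end{dfn}

A single model corresponds to a function $b$ that is infinite outside it, and a family of models to a function growing with the complexity of $\theta$. At level $0$ we have the ordinary oracle inequalities of structural risk minimization. Positive levels give fast rates. Indeed, suppose that the mean disagreement is at most $x$ times the mean excess risk plus $\varphi(x)$, which is how the margin enters in \cite[Section 1.4]{Catoni}. Then level $h=1/(2x)$ bounds the excess risk by $\varphi(x)/x+2b(\theta)$. Second order regret bounds play the same role in sequential prediction \cite{KGE}.

Given a prior $\pi$ on $\Theta$, let $\pi_{\exp(g)}$ be the probability measure with density proportional to $e^g$ with respect to $\pi$. The \emph{cooling curve} of $\pi$ at $\theta$ is the non-increasing function
\[
\beta\mapsto u(\theta,\beta)=\pi_{\exp(-\beta D_\theta)}(D_\theta).
\]
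It is the error rate of the Gibbs prior when the labels are given by $\theta$. For these labels, Catoni's parametric assumption reads $u(\theta,\beta)\le d/\beta$. Put $h_j=2^{-j}$ for $0\le j\le J=\lceil\log_4N\rceil$, and
\[
\Gamma_j(\theta)=\sum_{i=0}^j h_i\,u(\theta,Nh_i^2),
\qquad\text{so that}\qquad
\int_{h_j}^1u(\theta,Nt^2)\,dt\le\Gamma_j(\theta)\le2\int_{h_j/2}^1u(\theta,Nt^2)\,dt.
\]

Our main result is that these areas describe all the attainable functions. For any prior $\pi$, Theorem \ref{direct} provides one estimator showing that, for all $j$,
\[
57\,\Gamma_j+\frac{10}{Nh_j}\quad\text{is attainable at level }24h_j,
\]
with exponential deviations. Conversely, suppose that each $b_j$ is attainable at level $h_j/128$, by estimators having nothing in common. Theorem \ref{converse} then provides one prior such that
\[
\Gamma_j(\theta)\le C\Bigl[b_j(\theta)+\frac1{Nh_j}\Bigr],\qquad\theta\in\Theta,\quad0\le j\le J,
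\]
where $C$ is a universal constant. The proof rests on three ideas.
\begin{itemize}
\item The two step localization of \cite[Sections 1.3.6 and 2.3]{Catoni} is replaced with one step per temperature. Each step is centred on the rule drawn at the previous one. The analysis can start from any step, so no temperature has to be selected.
\item Any attainable function, used as a penalty, yields a procedure for removing random label noise. The error of this procedure, integrated over the noise level, is controlled by the same function.
\item Any such procedure yields a prior. We obtain it by running the procedure on noisy copies of its own output, according to a recursive random schedule.
\end{itemize}

Let us situate this among earlier work. Chaining was brought into PAC-Bayesian bounds by Audibert \cite{Audibert} and by Audibert and Bousquet \cite{AB}. Multilevel Gibbs posteriors appear in Asadi and Abbe \cite{AA}. Chapter 1 belongs to this line of work; what it adds is a single posterior meeting the local bounds of all levels. Recent chained bounds depending on the individual rule are given by Li and Xu \cite{LX}, whose lower bounds concern the supremum over a class. Under margin assumptions, general upper bounds are due to Massart and N\'ed\'elec \cite{MN} and to Koltchinskii \cite{Kol}. Zhivotovskiy and Hanneke \cite{ZH} relate minimax rates under bounded noise to local entropy.

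When $h=0$ and $b$ is constant on a model, attainability is governed by the Rademacher average of the model. In that special case our theorem is a variant, for subsets of the cube, of the theorems of Talagrand \cite{Tal} and of Bednorz and Lata{\l}a \cite{BL}. These have recently received Bayesian proofs by Zadik \cite{Zadik} and by Liu and Zadik \cite{LZ}. The integration over the noise level in Section \ref{noise} is a penalized and discrete analogue of the area identity of \cite{Zadik}. The inequality from which it starts is of the offset type studied in \cite{LRS}. Lemma \ref{prior} can be seen as a pointwise relative of the existence theorem for doubling measures of Vol'berg and Konyagin \cite{VK}.

As for the reach of priors, Livni and Moran \cite{LM} showed that PAC-Bayesian bounds with a prior fixed in advance cannot account for the learning of thresholds. In the noiseless case, Asilis et al.\ \cite{Asilis} obtain optimal learners by regularization when the distribution of the patterns is known, and Hanneke and Wang \cite{HW} reach the optimal rate for Vapnik--Chervonenkis classes with an information bound. We know of no earlier description of all attainable relative oracle inequalities.

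The first chapter goes from priors to estimators, and the second from estimators to priors. The third draws consequences for i.i.d.\ samples. The only result we borrow is the duality formula \cite[Lemma 1.1.3]{Catoni}: on a finite set, with $\K$ the Kullback divergence,
\[
\log\pi(e^g)=\max_\nu\bigl[\nu(g)-\K(\nu,\pi)\bigr],
\]
and the maximum is reached at $\nu=\pi_{\exp(g)}$. The constants of the converse are large, and we make no claim of computational efficiency.

\chapter{Localization in many steps}

In this chapter the prior $\pi$ and the labels $y$ are arbitrary. We put
\[
\lambda_i=Nh_i,\qquad\beta_i=Nh_i^2,\qquad\Pi_i^z=\pi_{\exp(-\beta_iD_z)},\quad z\in\Theta.
\]
Since $|D_z-D_{z'}|\le D(z,z')$, the density of $\Pi_i^{z'}$ with respect to $\Pi_i^z$ is at most $\exp[2\beta_iD(z,z')]$. Hence
\begin{equation}\label{shift}
\K(\Pi_i^{z'},\Pi_i^z)\le2\beta_iD(z,z').
\end{equation}

\section{Basic inequality}

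Fix a comparison rule $\T$, a level $j$ and $\epsilon\in(0,1)$. We consider paths $(\theta_j,\dots,\theta_0)\in\Theta^{j+1}$. In this section only, $\theta_{j+1}$ stands for $\T$. The \emph{reference chain} draws successively $\theta_i$ from $\Pi_i^{\theta_{i+1}}$, for $i=j,\dots,0$. It does not depend on $\sigma$.

For any probability measure $\nu$ on paths, let $\nu_i$ be the conditional distribution of $\theta_i$ given $\theta_j,\dots,\theta_{i+1}$. Put
\[
s_i=\nu\bigl[D(\theta_i,\theta_{i+1})\bigr],\qquad
e_i=\nu\bigl[\K(\nu_i,\Pi_i^{\theta_{i+1}})\bigr].
\]
In particular $s_j=\nu[D(\theta_j,\T)]$ and $e_j=\K(\nu_j,\Pi_j^{\T})$. We collect these quantities into
\[
H=\sum_{i=0}^j\frac{e_i}{\lambda_i},\qquad
S=\sum_{i=0}^{j-1}h_is_i,\qquad
U=h_js_j,\qquad
W=H+S+U+\frac{\log(8/\epsilon)}{\lambda_j}.
\]

Let $Z=r_2-r_1$. For two rules $\theta,\theta'$, put $\psi_a=\one(\theta_a\ne y_a)-\one(\theta'_a\ne y_a)$. Then
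\[
Z(\theta)-Z(\theta')=\frac1N\sum_{l=1}^N(2\sigma_l-1)(\psi_{l,0}-\psi_{l,1}),
\qquad
\sum_{l=1}^N(\psi_{l,0}-\psi_{l,1})^2\le4ND(\theta,\theta').
\]
As $\cosh v\le e^{v^2/2}$, it follows that
\[
\PP\Bigl\{\exp\bigl[\lambda_i\bigl(Z(\theta)-Z(\theta')\bigr)-2\beta_iD(\theta,\theta')\bigr]\Bigr\}\le1.
\]
We take $(\theta,\theta')=(\theta_i,\theta_{i+1})$, integrate with respect to the reference chain stopped at $\theta_i$, and apply Markov's inequality and the duality formula. By the chain rule, the divergence of the distribution of $(\theta_j,\dots,\theta_i)$ under $\nu$ from this stopped chain is $e_i+\dots+e_j$. So, with probability at least $1-\epsilon_i$, for any $\nu$,
\[
\nu\bigl[Z(\theta_i)-Z(\theta_{i+1})\bigr]\le2h_is_i+\frac{e_i+\dots+e_j-\log\epsilon_i}{\lambda_i}.
\]
We choose $\epsilon_i=2^{i-j-2}\epsilon$ and add these inequalities for $i=0,\dots,j$. We have $\sum_{i\le l}\lambda_i^{-1}\le2\lambda_l^{-1}$ and
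\[
\sum_{i=0}^j\frac{-\log\epsilon_i}{\lambda_i}
\le\frac1{\lambda_j}\sum_{q\ge0}2^{-q}\bigl[(q+2)\log2-\log\epsilon\bigr]
=\frac{2\log(8/\epsilon)}{\lambda_j}.
\]
This proves

\begin{lemma}\label{basic}
With $\PP$ probability at least $1-\epsilon/2$, for any probability measure $\nu$ on paths,
\[
\nu\bigl[Z(\theta_0)\bigr]-Z(\T)\le2W.
\]
\end{lemma}

The same statement holds for $-Z$, by symmetry, and the labels do not appear in $W$. Let us apply it to $-Z$ with the labels $y=\T$, for which $-Z=2D_{\T}-2D_2(\cdot,\T)$. We get that with probability at least $1-\epsilon/2$, for any $\nu$,
\begin{equation}\label{shadow}
\nu\bigl[D(\theta_0,\T)\bigr]\le\nu\bigl[D_2(\theta_0,\T)\bigr]+W.
\end{equation}

\section{A Gibbs posterior for all temperatures}

Lemma \ref{basic} suggests penalizing a path by its entropies and by the lengths of its steps. Starting from $V_{-1}=r_1$, we define for $i=0,\dots,J$ the free energies
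\begin{equation}\label{free}
V_i(z)=\min_\nu\Bigl\{\nu\bigl(V_{i-1}+15h_iD_z\bigr)+\frac3{\lambda_i}\K(\nu,\Pi_i^z)\Bigr\},
\end{equation}
where $\nu$ ranges over the probability measures on $\Theta$. By duality, the minimum is reached at
\[
\nu_i^z=\pi_{\exp(-\lambda_iV_{i-1}/3-6\beta_iD_z)}.
\]
Let $z_0$ be the constant rule $+1$. We draw $\theta_J$ from $\nu_J^{z_0}$, then $\theta_i$ from $\nu_i^{\theta_{i+1}}$ for $i=J-1,\dots,0$. Our estimator $\rho_\pi$ is the distribution of $\theta_0$. It depends only on $\pi$ and on the training sample.

Let us bound the free energies in terms of a comparison rule $\T$. Write $u_i=u(\T,\beta_i)$ and $v_i=\Pi_i^{\T}(V_{i-1})$. Choosing $\nu=\Pi_i^{\T}$ in \eqref{free} and using \eqref{shift}, we get
\begin{equation}\label{compare}
V_i(z)\le v_i+15h_iu_i+21h_iD(z,\T).
\end{equation}
Integration with respect to $\Pi_{i+1}^{\T}$ gives $v_{i+1}\le v_i+15h_iu_i+42h_{i+1}u_{i+1}$. Moreover $v_0\le r_1(\T)+2u_0$, because $D_1\le2D$. Therefore, for every $j$,
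\begin{equation}\label{area}
v_j+15h_ju_j\le r_1(\T)+57\,\Gamma_j(\T).
\end{equation}

Now fix $j$ and $z\in\Theta$. Let $\nu$ be the distribution of the path $(\theta_j,\dots,\theta_0)$ obtained by drawing $\theta_j$ from $\nu_j^z$ and continuing as above. Define $H,S,U$ from $\nu$ and $\T$ as in the previous section. The key remark is that $z$ acts on the first step only through a Lipschitz perturbation. Indeed $\nu_j^z$ has density proportional to $\exp[-\lambda_j(V_{j-1}+g)/3]$ with respect to $\Pi_j^{\T}$, where
\[
g=18h_j\bigl[D_z-D(z,\T)\bigr]-3h_jD_{\T},
\qquad\text{so that}\qquad
-21h_jD_{\T}\le g\le15h_jD_{\T}.
\]
Thus $\nu_j^z$ minimizes $\nu'\mapsto\nu'(V_{j-1}+g)+3\lambda_j^{-1}\K(\nu',\Pi_j^{\T})$. Comparing it with $\nu'=\Pi_j^{\T}$, we find
\[
\nu_j^z(V_{j-1})+\frac{3e_j}{\lambda_j}\le v_j+15h_ju_j+21U.
\]
The remaining steps reach the minimum in \eqref{free}, so
\begin{equation}\label{unfold}
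\nu_j^z(V_{j-1})=\nu\bigl[r_1(\theta_0)\bigr]+\sum_{i=0}^{j-1}\Bigl(15h_is_i+\frac{3e_i}{\lambda_i}\Bigr).
\end{equation}
Together with \eqref{area}, this gives

\begin{lemma}\label{optimal}
For any training sample, any $j$ and any $z,\T\in\Theta$,
\[
\nu\bigl[r_1(\theta_0)\bigr]-r_1(\T)+3H+15S\le57\,\Gamma_j(\T)+21U.
\]
\end{lemma}

The distance from $z$ to $\T$ does not appear. Whatever happened at higher temperatures is therefore harmless.

\section{Relative and empirical deviation bounds}

Let us work on the event, of probability at least $1-\epsilon$, on which the conclusion of Lemma \ref{basic} and inequality \eqref{shadow} both hold. This event does not depend on $z$. Adding Lemmas \ref{basic} and \ref{optimal}, and eliminating $H$ with the definition of $W$, we obtain
\begin{align*}
\nu\bigl[r_2(\theta_0)\bigr]-r_2(\T)
&\le57\,\Gamma_j(\T)+21U-3H-15S+2W\\
&=57\,\Gamma_j(\T)+24U-12S-W+\frac{3\log(8/\epsilon)}{\lambda_j}.
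\end{align*}
Since $h_j\le h_i/2$ for $i<j$, the triangle inequality and \eqref{shadow} show that
\[
U\le h_j\,\nu\bigl[D(\theta_0,\T)\bigr]+\frac S2
\le h_j\,\nu\bigl[D_2(\theta_0,\T)\bigr]+h_jW+\frac S2.
\]
When $24h_j\le1$, it follows that $24U-12S-W\le24h_j\,\nu[D_2(\theta_0,\T)]$. It remains to average over $z$, taken to be the rule drawn before step $j$ (or $z_0$ when $j=J$). When $24h_j>1$, the inequality below is trivial, because $r_2(\theta_0)-r_2(\T)\le D_2(\theta_0,\T)$. We have established

\begin{thm}\label{direct}
For any prior $\pi$, any labels $y$, any $\theta\in\Theta$, any $0\le j\le J$ and any $\epsilon\in(0,1)$, with $\PP$ probability at least $1-\epsilon$,
\[
\rho_\pi(r_2)-r_2(\theta)\le24h_j\,\rho_\pi\bigl[D_2(\cdot,\theta)\bigr]+57\,\Gamma_j(\theta)+\frac{3\log(8/\epsilon)}{Nh_j}.
\]
Consequently $\rho_\pi$ attains $57\,\Gamma_j+10/(Nh_j)$ at level $24h_j$, for all $j$.
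\end{thm}

The last assertion follows by integrating the tail, since $3(1+\log8)\le10$. As $\rho_\pi$ does not depend on $j$ or $\epsilon$, the level may be chosen in the analysis, as a function of the unknown distribution. No union bound over a grid of temperatures is needed, and such a union bound is the source of the factors $\log\log N$ in \cite{Catoni}. In the parametric case $u(\theta,\beta)\le d/\beta$, we have $\Gamma_j(\theta)\le2d/(Nh_j)$.

The last free energy is also an observable bound on the shadow error. Take $j=J$ and $\T=z=z_0$. Equations \eqref{free} and \eqref{unfold} give $V_J(z_0)=\rho_\pi(r_1)+3H+15(S+U)$. Lemma \ref{basic} then shows that, with probability at least $1-\epsilon/2$,
\[
\rho_\pi(r_2)\le V_J(z_0)+Z(z_0)+2\lambda_J^{-1}\log(8/\epsilon).
\]
We have $\sqrt N/2<\lambda_J\le\sqrt N$. By the same bound on $\cosh$ as before, $Z(z_0)\le\sqrt{2\log(2/\epsilon)/N}\le\log(8/\epsilon)/\sqrt N$ with probability at least $1-\epsilon/2$. Using also \eqref{compare} and \eqref{area}, we get

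\begin{thm}\label{empirical}
With $\PP$ probability at least $1-\epsilon$,
\[
\rho_\pi(r_2)\le V_J(z_0)+\frac{5\log(8/\epsilon)}{\sqrt N}.
\]
Moreover, for any sample, $V_J(z_0)\le\min_\theta\bigl[r_1(\theta)+57\,\Gamma_J(\theta)\bigr]+21/\sqrt N$.
\end{thm}

\chapter{From estimators to prior distributions}

\section{From relative bounds to random label noise}\label{noise}

For $\theta\in\Theta$ and $t\in[0,1]$, let $P_{\theta,t}$ be the distribution of independent labels such that $y_a=\theta_a$ with probability $(1+t)/2$. A \emph{denoiser} is a possibly randomized map $F$ from $\Theta$ to $\Theta$. It receives all the labels, and its error is $P_{\theta,t}[D(F,\theta)]$. Let us write $\langle f,g\rangle=\frac1{2N}\sum_af_ag_a$, so that $D(f,g)=(1-\langle f,g\rangle)/2$ on $\Theta$.

Let $b$, not identically infinite, be attained by $\rho$ at some level $h\le1/4$. Fix $\theta$ with $b(\theta)<\infty$. We write the oracle inequality for another comparison rule $f$ and use $D_2(\cdot,f)\le D_2(\cdot,\theta)+D_2(f,\theta)$. Since $\PP[r_2(f)]=D(f,y)$ and $\PP[D_2(f,\theta)]=D(f,\theta)$, we get, for every $y$,
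\begin{align*}
\PP\bigl\{\rho(r_2)-r_2(\theta)-h\,\rho[D_2(\cdot,\theta)]\bigr\}
&\le\min_f\bigl[D(f,y)-D(\theta,y)+hD(f,\theta)+b(f)\bigr]\\
&=-\tfrac12\max_f\bigl[\langle y+h\theta,f-\theta\rangle-2b(f)\bigr].
\end{align*}
Draw $y$ from $P_{\theta,h}$. Given the split and the training labels, $\rho$ is fixed, and $r_2(\theta')-r_2(\theta)$ has mean $hD_2(\theta',\theta)$ for each $\theta'$. The left-hand side therefore has mean zero, whatever the estimator. Thus
\begin{equation}\label{offset}
P_{\theta,h}\Bigl\{\max_f\bigl[\langle y+h\theta,f-\theta\rangle-2b(f)\bigr]\Bigr\}\le0.
\end{equation}

For $c>0$, let
\[
M_c(y)=\max_f\bigl[\langle y,f-\theta\rangle-c\,b(f)\bigr],\qquad\Psi_c(t)=P_{\theta,t}(M_c).
\]
Under $P_{\theta,h}$, the variable $\theta_ay_a+h$ has mean $2h$ and takes its values at the ends of the interval $[h-1,h+1]$. Under $P_{\theta,4h}$, the variable $\theta_ay_a/2$ has the same mean and lies inside this interval. Any convex function thus has a smaller mean under the second distribution than under the first. The maximum in \eqref{offset} is convex in the vector $y+h\theta$, so we can make this replacement one coordinate at a time. After multiplication by $2$, the result is
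\begin{equation}\label{start}
\Psi_8(4h)\le\Psi_4(4h)\le0.
\end{equation}

Let $F_c(y)$ maximize $\langle y,f\rangle-c\,b(f)$, ties being broken in a fixed order. This map does not depend on $\theta$. Let $y^{a+}$ and $y^{a-}$ be obtained from $y$ by setting coordinate $a$ to $\theta_a$ and to $-\theta_a$. Trying $f=F_c(y^{a+})$ in the definition of $M_c(y^{a-})$, we see that
\[
M_c(y^{a-})\ge M_c(y^{a+})+\frac2N\,\one\bigl[F_c(y^{a+})_a\ne\theta_a\bigr].
\]
Differentiating the product measure, as in the Margulis--Russo formula, we obtain
\begin{equation}\label{russo}
\Psi_c'(t)=\frac12\sum_aP_{\theta,t}\bigl[M_c(y^{a+})-M_c(y^{a-})\bigr]\le-2p_c(t),
\end{equation}
where $p_c(t)=\frac1{2N}\sum_aP_{\theta,t}[F_c(y^{a+})_a\ne\theta_a]$. In particular $\Psi_4(t)\le0$ for all $t\ge4h$. Since $M_8\ge-8b(\theta)$, equations \eqref{start} and \eqref{russo} also give
\begin{equation}\label{clean}
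\int_{4h}^12p_8(t)\,dt\le8b(\theta).
\end{equation}

This controls the errors of $F=F_8$ at the points whose label was not flipped. To deal with the others, put $G=\langle y,F(y)-\theta\rangle$ and observe that
\[
D\bigl(F(y),\theta\bigr)=\frac G2+\frac1N\sum_a\one\bigl[F(y)_a\ne\theta_a,\ y_a=\theta_a\bigr].
\]
The last term has mean $(1+t)p_8(t)\le2p_8(t)$. For the first, we use the two penalties:
\[
G=2\bigl[G-4b(F)\bigr]-\bigl[G-8b(F)\bigr]\le2M_4-M_8\le2M_4+8b(\theta).
\]
Hence $P_{\theta,t}[D(F,\theta)]\le4b(\theta)+2p_8(t)$ for $t\ge4h$. In view of \eqref{clean}, we have proved

\begin{prop}\label{denoise}
If $b$ is attainable at level $h\le1/4$, there is a denoiser $F$ such that
\[
\int_{4h}^1P_{\theta,t}\bigl[D(F,\theta)\bigr]\,dt\le12\,b(\theta),\qquad\theta\in\Theta.
\]
\end{prop}

Using $\rho$ itself to denoise would only bound the integrand by a multiple of $b(\theta)/t$. The detour through the penalized maximizer is what avoids a factor $\log(1/h)$.

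\section{Building the prior}

Put $n_i=\beta_i/24$. Let $Q_0,\dots,Q_J$ be Markov kernels on $\Theta$ such that
\begin{equation}\label{stable}
Q_i(\theta,E)^2\le Q_i(z,E)\exp\bigl[n_iD(\theta,z)\bigr],\qquad\theta,z\in\Theta,\quad E\subset\Theta.
\end{equation}
We look for one prior that, at every $\theta$ and every inverse temperature $\beta_i$, is about as concentrated around $\theta$ as $Q_i(\theta,\cdot)$ is. Let $B(\theta,\delta)=\{D_\theta\le\delta\}$ and $\delta_k=4^{-k}$, $k\ge0$.

We first define a kernel $G_k$ whose moves have length at most $2\delta_k$. From $z$, it selects each index $i$ such that $n_i\delta_k\ge1$ with probability $1/(2n_i\delta_k)$. These probabilities add up to at most $2/3$. It then draws $z'$ from $Q_i(z,\cdot)$ and moves there if $D(z,z')\le2\delta_k$. In all other cases it stays at $z$.

When $n_0\delta_k<1$, the kernel $G_k$ is the identity, and we let $T_k$ be the identity too. For smaller $k$, we define by downward induction
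\[
T_k=\sum_{s\ge0}2^{-s-1}(T_{k+1}G_k)^s\,T_{k+1},
\]
kernels being applied from left to right. This formula then holds for all $k$. Our prior is $\pi=T_0(z_0,\cdot)$.

We need two properties of this construction. First, splitting off the term $s=0$ gives
\[
T_k=\tfrac12T_{k+1}+\tfrac12T_kG_kT_{k+1}.
\]
Each $T_k$ ends with a factor $T_{k+1}$, so for every $k$ we can write $\pi=\pi_kT_k$ with $\pi_k$ a probability measure. It follows that
\begin{equation}\label{invariant}
\pi\ge\tfrac12\,\pi G_kT_{k+1},\qquad k\ge0,
\end{equation}
with a constant that does not depend on $k$.

Second, the mean displacement $m_k=\max_zT_k(z,D_z)$ satisfies
\[
m_k\le\sum_{s\ge0}2^{-s-1}\bigl[(s+1)m_{k+1}+2s\delta_k\bigr]=2m_{k+1}+2\delta_k.
\]
By downward induction, $m_k\le4\delta_k$, and so $m_{k+3}\le\delta_{k+1}/4$. Since $T_{k+1}\ge\frac14T_{k+3}$, Markov's inequality gives
\begin{equation}\label{stay}
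T_{k+1}\bigl(z,B(z,\delta_{k+1}/2)\bigr)\ge\tfrac18,\qquad z\in\Theta.
\end{equation}

Now fix $\theta$ and $i$, write $n=n_i$, and let $\tau$ be such that
\begin{equation}\label{accuracy}
n\tau\ge1\qquad\text{and}\qquad Q_i\bigl(\theta,B(\theta,\tau)\bigr)\ge e^{-n\tau}.
\end{equation}
Put $B_k=B(\theta,\delta_k)$, so that $B_0=\Theta$. Let $l$ be the first index with $\delta_l<8\tau$. For $k<l$, let $w=n\delta_k\ge8n\tau\ge8$. A move from $z\in B_k$ to $B(\theta,\tau)$ has length at most $2\delta_k$ and is always accepted. Therefore \eqref{stable} and \eqref{accuracy} yield
\[
G_k\bigl(z,B(\theta,\tau)\bigr)\ge\frac{e^{-2n\tau-w}}{2w}\ge\frac{e^{-5w/4}}{2w},\qquad z\in B_k.
\]
As $\tau\le\delta_{k+1}/2$, we deduce from \eqref{invariant} and \eqref{stay} that
\[
\pi(B_{k+1})\ge\frac{e^{-5w/4}}{32w}\,\pi(B_k)\ge e^{-2w}\pi(B_k),
\]
where we used $32w\le e^{3w/4}$ for $w\ge8$. Iterating gives $\pi(B_k)\le\exp(8n\delta_k/3)\,\pi(B_l)$ for $k<l$.

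On $B_k\setminus B_{k+1}$ we have $D_\theta>\delta_k/4$, and $n\delta_k\ge8\cdot4^{l-1-k}$. On $B_l$ we have $D_\theta<8\tau$. Consequently
\[
\pi\bigl(e^{-12nD_\theta}\bigr)
\le\pi(B_l)\Bigl(1+\sum_{k<l}e^{-n\delta_k/3}\Bigr)
\le2\pi(B_l)
\le2e^{192n\tau}\pi\bigl(e^{-24nD_\theta}\bigr).
\]
The cooling curve is the derivative of the concave function $\beta\mapsto-\log\pi(e^{-\beta D_\theta})$. Thus
\[
12n\,u(\theta,24n)\le\int_{12n}^{24n}u(\theta,\beta)\,d\beta\le\log2+192n\tau.
\]
Since $24n=\beta_i$ and $n\tau\ge1$, this proves

\begin{lemma}\label{prior}
For any kernels satisfying \eqref{stable}, the prior $\pi$ built above is such that $u(\theta,\beta_i)\le17\tau$ for all $\theta$, $i$ and $\tau$ satisfying \eqref{accuracy}.
\end{lemma}

Condition \eqref{accuracy} allows a very small probability of success. This lets us mix many denoisers in a single kernel. Let $\mu$ be a probability measure on a countable set. Let $F_{j,m,t}$ be denoisers indexed by $0\le j\le J$, by $m$ in the support of $\mu$ and, measurably, by $t\in[0,1]$. To define $Q_i(\theta,\cdot)$, draw independently $m$ from $\mu$, an integer $j\ge i$ with probability $2^{i-j-1}$, and $t$ uniformly in $[h_i/32,h_i/16]$. Then draw $y$ from $P_{\theta,t}$ and output $F_{\min(j,J),m,t}(y)$. For these values of $t$,
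\[
\sum_y\frac{P_{\theta,t}(y)^2}{P_{z,t}(y)}
=\Bigl(1+\frac{4t^2}{1-t^2}\Bigr)^{2ND(\theta,z)}
\le\exp\bigl[n_iD(\theta,z)\bigr],
\]
so \eqref{stable} follows from the Cauchy--Schwarz inequality.

Fix $\theta$, $m$ and $i\le j\le J$, and put
\[
L_i=\frac{32}{h_i}\int_{h_i/32}^{h_i/16}P_{\theta,t}\bigl[D(F_{j,m,t},\theta)\bigr]\,dt,
\qquad
\tau=2L_i+\frac{j-i+2-\log\mu(m)}{n_i}.
\]
By Markov's inequality, $Q_i(\theta,B(\theta,\tau))\ge2^{i-j-2}\mu(m)\ge e^{-n_i\tau}$. Lemma \ref{prior} then shows that
\[
h_i\,u(\theta,\beta_i)\le34h_iL_i+\frac{408\,[j-i+2-\log\mu(m)]}{Nh_i}.
\]
Summing over $i\le j$, and using $\sum_{q\ge0}(q+2)2^{-q}=6$, we obtain

\begin{prop}\label{fromdenoisers}
For any such family of denoisers, there is a prior $\pi$ such that, for all $\theta$, $j$ and $m$,
\[
\Gamma_j(\theta)\le1088\int_{h_j/32}^1P_{\theta,t}\bigl[D(F_{j,m,t},\theta)\bigr]\,dt
+\frac{2448\log[e/\mu(m)]}{Nh_j}.
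\]
\end{prop}

\section{The converse theorem}

We feed the denoisers of Proposition \ref{denoise} into Proposition \ref{fromdenoisers}, and the resulting prior into Theorem \ref{direct}. This gives our main result.

\begin{thm}\label{converse}
Let $\mu$ be a probability measure on a countable set. For each $m$ in its support and each $0\le j\le J$, let $b_{j,m}$ be attainable at level $h_j/128$, by an estimator that may depend on $j$ and $m$. There is a single prior $\pi$ such that, for all $\theta$, $j$ and $m$,
\[
\Gamma_j(\theta)\le13056\,b_{j,m}(\theta)+\frac{2448\log[e/\mu(m)]}{Nh_j}.
\]
Consequently, for any labels, any $\theta$, $j$, $m$ and any $\epsilon\in(0,1)$, with $\PP$ probability at least $1-\epsilon$,
\[
\rho_\pi(r_2)-r_2(\theta)\le24h_j\,\rho_\pi\bigl[D_2(\cdot,\theta)\bigr]
+10^6\Bigl\{b_{j,m}(\theta)+\frac1{Nh_j}\log\frac{e}{\mu(m)\epsilon}\Bigr\}.
\]
\end{thm}

Theorem \ref{direct} and Propositions \ref{denoise} and \ref{fromdenoisers} form a cycle. Up to universal factors in $b$ and in $h$, and up to an additive term of order $1/(Nh)$, three properties of a function $b$ are therefore equivalent:
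\begin{itemize}
\item it is attainable at level $h$ against arbitrary labels;
\item it dominates $\theta\mapsto\int_h^1P_{\theta,t}[D(F,\theta)]\,dt$ for some denoiser $F$;
\item it dominates $\theta\mapsto\int_h^1u(\theta,Nt^2)\,dt$ for some prior $\pi$.
\end{itemize}
Moreover the prior can be taken to be the same at all levels. So for bounds of this kind, knowing the margin parameter in advance is worth no more than a constant factor. A guarantee in expectation can also always be turned into one with exponential deviations. These conclusions hold for every model, and for non-nested families of models at the usual price $-\log\mu(m)$.

A function $b$ attainable at level $0$ is attainable at every level. Taking $j=J$, we find a prior with $\Gamma_J\le C(b+N^{-1/2})$, where $C$ is universal. In the other direction, $57\,\Gamma_J+44N^{-1/2}$ is always attainable at level $0$, since $D_2\le1$. By Theorem \ref{empirical}, every ordinary oracle inequality, however it was proved, is thus matched by an observable free energy.

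\chapter{Bounds for inductive classification}

\section{From an algorithm to a prior}

We now assume that the examples are i.i.d.\ with an unknown distribution $P$. Let $P_X$ be the distribution of the patterns and $R(f)=P[f(X)\ne Y]$. Let $(A_t)_{t\in[0,1]}$ be any jointly measurable family of possibly randomized learning algorithms using $N$ examples. Suppose that $A_t$ is trained on patterns drawn from $P_X$, with labels given by a rule $f$ and flipped independently with probability $(1-t)/2$. Call $L(P_X,f,t)$ the probability that its prediction on a new pattern differs from that of $f$. This is a very benign test: the noise is homogeneous and its level is known.

Given an array of patterns $(x_a)_{a\in I}$, we define a denoiser $F_t$. It trains $A_t$ on each of the two columns of the array and uses the result to label the other column. Write $f(x)=(f(x_a))_{a\in I}$. When the patterns are i.i.d.,
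\[
\EE\bigl\{P_{f(x),t}\bigl[D(F_t,f(x))\bigr]\bigr\}=L(P_X,f,t).
\]
Proposition \ref{fromdenoisers} turns these denoisers into a prior $\pi$. It does not depend on $P$. It is a measurable function of the patterns, being obtained from finite stochastic matrices by products and convergent series.

The estimator $\rho_\pi$ defines an ordinary randomized classifier $\widehat f$, trained on $N$ labelled examples and $N-1$ further patterns. To classify $X$, insert it at a uniformly random position among these further patterns, which then form the shadow sample. Pair the two samples, and order each pair with a fair bit. Draw a rule from $\rho_\pi$ and return its coordinate at $X$.

The array so obtained is i.i.d., and it is independent of the split and of the position of $X$. Hence $\EE[R(\widehat f\,)]=\EE[\rho_\pi(r_2)]$, and the probability that $\widehat f(X)\ne f(X)$ is $\EE\{\rho_\pi[D_2(\cdot,f(x))]\}$. Averaging Theorem \ref{direct} over the array, we get

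\begin{thm}\label{inductive}
Let $C_0=1.4\times10^5$. For any distribution $P$, any measurable rule $f$ and any $0\le j\le J$,
\[
\EE\bigl[R(\widehat f\,)\bigr]-R(f)\le24h_j\,\EE\bigl[P_X(\widehat f\ne f)\bigr]
+C_0\Bigl[\int_{h_j/32}^1L(P_X,f,t)\,dt+\frac1{Nh_j}\Bigr].
\]
\end{thm}

Suppose that some algorithm satisfies the inductive form of the relative oracle inequality at level $h_j/64$, with a remainder $b(P_X,f)$. Under the homogeneous noise above, the excess risk of any rule is $t$ times its disagreement with $f$. Taking this algorithm for every $A_t$, we get $tL(P_X,f,t)\le2b(P_X,f)$ for $t\ge h_j/32$. So Theorem \ref{inductive} matches the algorithm up to a factor of order $\log(32/h_j)$. We have removed this factor only in the transductive setting, and we do not claim that it can be removed here.

\section{Adaptation to margin assumptions}

Let $\eta(x)=\EE(Y\mid X=x)$, and let $f^*=\operatorname{sign}\eta$ be the Bayes rule. For any rule $f$, we have $R(f)-R(f^*)=P_X[|\eta|\one(f\ne f^*)]$, and therefore
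\[
48h\,P_X(f\ne f^*)\le R(f)-R(f^*)+P_X\bigl[(48h-|\eta|)_+\bigr].
\]
Inserting this in Theorem \ref{inductive} leads to

\begin{thm}
For any distribution $P$,
\[
\EE\bigl[R(\widehat f\,)\bigr]-R(f^*)\le\min_{0\le j\le J}
\Bigl\{P_X\bigl[(48h_j-|\eta|)_+\bigr]
+2C_0\int_{h_j/32}^1L(P_X,f^*,t)\,dt+\frac{2C_0}{Nh_j}\Bigr\}.
\]
\end{thm}

As an illustration, assume the margin condition $P_X(|\eta|\le t)\le c\,t^{1/(\kappa-1)}$ for some $\kappa>1$. The first term is then of order $h_j^{\kappa/(\kappa-1)}$. If $L(P_X,f^*,t)\le d/(Nt^2)$ with $1\le d\le N$, the bound is of order
\[
(d/N)^{\kappa/(2\kappa-1)}.
\]
This is the parametric rate of \cite{Catoni}, without the factors in $\log\log N$. If instead $L(P_X,f^*,t)$ is at most a multiple of $(Nt^2)^{-1/(1+\alpha)}$ with $0<\alpha<1$, the bound is of order
\[
N^{-\kappa/(2\kappa-1+\alpha)},
\]
which is the non-parametric rate of \cite{MT,Tsybakov}. The classifier $\widehat f$ is not told $c$, $\kappa$, $d$ or $\alpha$, and the assumption on $L$ is needed only at the true pair $(P_X,f^*)$.

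\end{document}
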